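\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}

\title{On the cost of unbiased estimation with guaranteed accuracy in vector optional regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study optional semimartingale regression with $d\geq2$ parameters, martingale errors, and regressors that depend on the past in an unknown way. The information matrix is assumed to grow without bound and to have bounded jumps. The cost of a sequential estimate is the trace of this matrix at the stopping time. Suppose that from a fixed level on its condition number is at most $\kappa>1$. We prove that an unbiased, possibly randomized, estimate with guaranteed accuracy and a uniformly bounded $p$-th moment of the cost exists if and only if $p<(\kappa+1)/(\kappa-1)$. If the condition number is at most $A$ times the logarithm of the largest eigenvalue, a uniformly bounded mean cost is possible if and only if $A<2/3$. One procedure attains both thresholds, and the lower bounds already hold for Gaussian errors in discrete time. For a bounded condition number we also find, up to the square root of a logarithm, the least worst-case bias at a fixed cost.
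\end{abstract}

\section{Introduction}

In many regression problems the regressors are produced by the observed process itself, or by a controller who reacts to it. Least squares (LS) estimates are then biased, and their variance is hard to control. For a scalar parameter, sequential analysis removes both defects. One observes until the accumulated information reaches a level $H$, and obtains an unbiased estimate with variance of order $1/H$. This was shown for diffusions in \cite{novikov}, for discrete time in \cite{borisov}, and for semimartingales in \cite{melnov}. Abdelghani, Melnikov and Pak \cite{amp} extended the method to optional semimartingales, where the filtration need not satisfy the usual conditions. Their conclusion is
\begin{equation}\label{goal}
\E\hat\theta_H=\theta,\qquad \mathbf{Var}\,\hat\theta_H\leq H^{-1}\E\xi,
\end{equation}
where $\xi$ is a random bound on the intensity of the errors. The procedure uses neither $\xi$ nor the mechanism that generates the regressors, and the information it spends is fixed in advance.

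The question of this paper is what remains of \eqref{goal} when one observed process carries several parameters. Galtchouk and Konev \cite{galkon} obtained a prescribed mean square accuracy for any number of parameters, under a condition slightly stronger than the consistency condition of Lai and Wei \cite{laiwei}. Their theorem does not provide unbiasedness. Online debiasing \cite{desh,khamaru,ying} uses predictable weights to make the bias small enough for asymptotic normality, and the lower bounds in \cite{khamaru,lattimore} concern the estimation error. To our knowledge it has not been determined how small the bias can be, or how long one must observe in order to remove it.

We answer these questions for information matrices with bounded jumps whose condition number obeys a given bound from a fixed level on. The cost of an estimate is the trace of the information matrix when observation ends.

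The first part of the paper deals with a fixed cost $m$ and a condition number at most $\kappa$. Among estimates with mean square error at most $1/H$ in every direction, where $H\geq8$ and $m/H$ is large, the least worst-case bias is
$$m^{-1/2}(H/m)^{1/(\kappa-1)},$$
up to constants and a factor $\sqrt{\log(2m/H)}$. The exponent is the same in every dimension $d\geq2$.

The second part contains the main result, Theorem \ref{main}. We construct one randomized sequential procedure with the property \eqref{goal}. Its cost has bounded moments of all orders
$$p<\frac{\kappa+1}{\kappa-1},$$
and no unbiased procedure with bounded variance has a bounded moment of the critical order. In particular, the bounded cost of the scalar theory is impossible for every $\kappa>1$. If the condition number may grow like $A$ times the logarithm of the largest eigenvalue, a bounded mean cost is possible exactly when $A<2/3$. The lower bounds apply to all procedures, linear or not, that must work without knowledge of the feedback mechanism.

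Two constructions lead to these results. The first is a matrix recursion for predictable weights, which in dimension one gives the weights of the classical sequential estimate. The second is a random design accompanied by a vector martingale that is always orthogonal to the current regressor. This martingale grows at exactly the rate at which the recursion converges.

Several ingredients are borrowed. Correcting LS-estimates by predictable weights is the idea of \cite{desh}. Our recursion uses a moving upper barrier for the spectrum, in the spirit of \cite{bss}. The remaining bias is removed by the randomized telescoping of \cite{mcleish,rhee}, and the lower bounds start from the identity behind the van Trees inequality \cite{gill}. Logarithmic condition numbers also appear in the convergence theory of the stochastic gradient algorithm \cite{chenguo,yao}.

Section 2 describes the model and proves the auxiliary results. Section 3 treats the bias at a fixed cost, and Section 4 treats sequential estimates. Section 5 shows that randomization cannot be avoided when the law of the errors is unknown, and gives examples.

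\section{Vector regression model in optional setting}

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\geq0},\Prob)$ be a stochastic basis, on which the usual conditions are not imposed. We use the optional stochastic calculus of \cite{book}. The observed scalar process is
\begin{equation}\label{model}
X_t=(f^\top\theta)\circ a_t+M_t,\qquad\theta\in\mathbb R^d,\quad d\geq2.
\end{equation}
Here $a=a^r+a^g$ is increasing and strongly predictable, and $M$ is an optional locally square integrable martingale with $M_0=0$. The regressor $f=(f^r,f^g)$ is a pair of $\mathbb R^d$-valued processes, $f^r$ predictable and $f^g$ optional, and
$$f\circ a_t=\int_{]0,t]}f^r_s\,da^r_s+\int_{[0,t[}f^g_s\,da^g_{s+}.$$
The processes $f$ and $a$ are observed as well. Let $F=ff^\top\circ a$ be the information matrix, assumed finite, and let $N=f\circ M$. Thus $f\circ X=F\theta+N$. Throughout the paper we assume that almost surely
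\begin{gather}
d\langle N\rangle_t\leq\xi\,dF_t\quad\text{for a random variable }\xi\geq0\text{ with }\E\xi<\infty,\label{noise}\\
\tr F_\infty=\infty,\qquad\tr(F_{t+}-F_{t-})\leq1\quad\text{for all }t\geq0,\label{jumps}
\end{gather}
where $F_{0-}=F_0=0$. Matrix inequalities refer to quadratic forms. Condition \eqref{noise} is the form in which we use the assumption $d\langle M\rangle/da\leq\xi$ of \cite{amp}.

The smallest and largest eigenvalues of a symmetric matrix $G$ are denoted by $\lambda(G)$ and $\Lambda(G)$. Call a function $g\in C^1[r_0,\infty[$, $r_0\geq1$, \emph{regular} if
$$0<rg'(r)\leq g(r)<r,\qquad rg'(r)\text{ is nondecreasing},\qquad g(r)/\log^5r\to\infty.$$
Let $\mathcal C(g)$ be the class of all models \eqref{model}--\eqref{jumps}, with arbitrary $\theta$, in which almost surely
$$\lambda(F_t)\geq g(\Lambda(F_t))\quad\text{whenever }\Lambda(F_t)\geq r_0.$$
The choice $g(r)=r/\kappa$ bounds the condition number by $\kappa$. The \emph{Gaussian subclass} $\mathcal C_0(g)$ consists of the discrete-time models in $\mathcal C(g)$ of the form
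$$y_i=f_i^\top\theta+\varepsilon_i,\qquad |f_i|\leq1.$$
Here $f_i$ is chosen from the earlier observations by a possibly randomized rule, and $\varepsilon_i$ is standard normal and independent of $f_i$ and of the past. In this subclass $\xi=1$.

The results are expressed through the function
$$\rho(r)=\exp\Big(-\int_{r_0}^{r\vee r_0}\frac{g(s)}{s(s-g(s))}\,ds\Big).$$
The letters $C,c$ denote positive constants depending only on $d$, $g$ and, where it occurs, $p$. Since $g(r)/r$ is nonincreasing, we have $r-g(r)\geq cr$. It follows that $g$ and $\rho$ change by bounded factors when $r$ is doubled.

A \emph{procedure} is a measurable rule, the same for all models, which observes $(X,f,a)$, stops at a wide sense stopping time $\tau$, and computes an estimate from the observations up to $\tau+$. It may use a uniform variable $U$ on $]0,1[$ that is independent of the model. Its \emph{cost} is
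$$J=\tr F_{\tau+}.$$
When we call a procedure unbiased in a model, we include the requirement that $\tau<\infty$ a.s.

Our estimates use the data only at the wide sense stopping times $\sigma_m=\inf\{t:\tr F_{t+}\geq m\}$, $m=1,2,\dots$. Put
$$G_m=F_{\sigma_m+},\qquad L_m=N_{\sigma_m+},\qquad\Xi_m=(f\circ X)_{\sigma_m+}=G_m\theta+L_m,$$
with $G_0=0$ and $L_0=\Xi_0=0$. Let $\mathcal G_m=\mathcal F_{\sigma_m+}$ and $\mathcal G_0=\mathcal F_0$. For sequences, $\Delta$ denotes the backward difference. By \eqref{jumps},
$$m\leq\tr G_m\leq m+1,\qquad0\leq\Delta G_m\leq2I.$$
The variable $\tr\langle N\rangle_{\sigma_m+}\leq(m+1)\xi$ is integrable. Optional sampling therefore shows that $(L_m,\mathcal G_m)$ is a square integrable martingale, and that
\begin{equation}\label{iso}
\E(y^\top\Delta L_m)^2\leq\E\big[\xi\,y^\top\Delta G_m\,y\big]
\end{equation}
for every bounded $\mathcal G_{m-1}$-measurable vector $y$. No other property of optional martingales will be needed.

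The weights are given by the following deterministic lemma.

\begin{lemma}\label{weights}
Let $0=G_0\leq G_1\leq\cdots$ be symmetric matrices. Let $0<\mu_0\leq\mu_1\leq\cdots$ satisfy $\mu_m\geq\Lambda(G_m)$ and $\mu_m>\Lambda(G_{m-1})$ for $m\geq1$. Define $D_0=I$ and
\begin{equation}\label{rec}
W_m=(\mu_mI-G_{m-1})^{-1}D_{m-1},\qquad D_m=D_{m-1}-\Delta G_mW_m.
\end{equation}
Put
$$\pi_m=\prod_{i=1}^m\frac{1-\lambda(G_{i-1})/\mu_{i-1}}{1-\lambda(G_{i-1})/\mu_i},\qquad\pi_0=1.$$
Then for all $m\geq0$
$$\|D_m\|\leq\pi_m,\qquad\sum_{i>m}W_i^\top\Delta G_iW_i\leq\frac{\pi_m^2}{\mu_m}\,I.$$
\end{lemma}

\begin{proof}
Put $B_m=\mu_mI-G_m\geq0$ and $W_0=I/\mu_0$. By \eqref{rec}, $D_m=B_mW_m$ for all $m\geq0$. Hence
$$W_m=(B_{m-1}+\Delta\mu_mI)^{-1}B_{m-1}W_{m-1}.$$
The matrix in front of $W_{m-1}$ is symmetric and has norm
$$\frac{\mu_{m-1}-\lambda(G_{m-1})}{\mu_m-\lambda(G_{m-1})}.$$
Consequently $\mu_m\|W_m\|\leq\pi_m$, and the first assertion follows from $\|B_m\|\leq\mu_m$. Next, $B_m+\Delta G_m=B_{m-1}+\Delta\mu_mI$, so that
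\begin{align*}
W_m^\top B_mW_m+W_m^\top\Delta G_mW_m
&=W_{m-1}^\top B_{m-1}(B_{m-1}+\Delta\mu_mI)^{-1}B_{m-1}W_{m-1}\\
&\leq W_{m-1}^\top B_{m-1}W_{m-1}.
\end{align*}
Summation gives $\sum_{i>m}W_i^\top\Delta G_iW_i\leq W_m^\top B_mW_m\leq\mu_m\|W_m\|^2I$.
\end{proof}

\begin{remark}
For a scalar parameter in discrete time, take $G_m=F_m$ and $\mu_m=\max(H,F_m)$. Then $W_m=1/H$ as long as $F_m<H$. At the first step with $F_m\geq H$ we get $D_m=0$ and $W_m=\beta_H/H$, where $\beta_H=(H-F_{m-1})/\Delta F_m$ is the correction factor of \cite{borisov,amp}.
\end{remark}

We also need a bound for the LS-estimate. It is obtained by the log-determinant argument of \cite{laiwei}.

\begin{lemma}\label{ls}
Let $m\geq1$ and $\ell_m=\log_2(4m/\lambda(G_m))$. Then $\ell_m\geq1$ and
$$\E\big[\lambda(G_m)\,\ell_m^{-3}\,|G_m^{-1}L_m|^2;\ \lambda(G_m)\geq1\big]\leq14d\,\E\xi.$$
\end{lemma}

\begin{proof}
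We have $\ell_m\geq1$ because $\lambda(G_m)\leq m+1\leq2m$. Fix $b\geq1$. The matrices $A_i=((b+2)I+G_{i-1})^{-1}$ are nonincreasing and $\mathcal G_{i-1}$-measurable, and $A_i\leq(bI+G_i)^{-1}$. By \eqref{iso} and the concavity of $\log\det$,
$$\E L_m^\top A_mL_m\leq\E\Big[\xi\sum_{i\leq m}\tr\big((bI+G_i)^{-1}\Delta G_i\big)\Big]\leq d\log\Big(1+\frac{2m}b\Big)\E\xi.$$
On $\{\lambda(G_m)\geq b\}$ we have $A_m^{-1}\leq4G_m$, and therefore
$$\lambda(G_m)|G_m^{-1}L_m|^2\leq L_m^\top G_m^{-1}L_m\leq4L_m^\top A_mL_m.$$
On the event $\{\lambda(G_m)\geq1,\ j\leq\ell_m<j+1\}$ use this with $b=\max(1,2^{1-j}m)$. The assertion follows, since $\sum_{j\geq1}4j^{-3}\log(1+2^j)\leq8\sum_{j\geq1}j^{-2}<14$.
\end{proof}

The lower bounds are based on the following design. We write $e_1,\dots,e_d$ for the standard basis.

\begin{lemma}\label{design}
For every regular $g$ there are $h\in\,]0,1/2]$ and a random sequence of regressors of norm at most one, grouped in rounds $k=1,2,\dots$, with the following properties. Each round has at most $d-1$ regressors and, given the earlier rounds, at most two possible outcomes. Let $\Gamma_k$ be the information matrix after round $k$.

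(a) $\Lambda(\Gamma_k)=kh$, and every realization satisfies the eigenvalue condition of $\mathcal C(g)$ at all times.

(b) There is an $\mathbb R^d$-valued martingale $(n_k)_{k\geq1}$ for the filtration of the rounds such that $n_1=e_1$ and $n_k$ is orthogonal to all regressors of round $k$.

(c) The lengths $|n_k|$ are nonrandom and nondecreasing, and
$$|n_k|\leq C\,|n_j|\,\rho(j)/\rho(k)\qquad\text{for }j\leq k.$$
Moreover, $n_k^\top\Gamma_kn_k\leq2g(kh)|n_k|^2$ whenever $kh>r_0$.
\end{lemma}

\begin{proof}
First let $d=2$. Choose an integer $k_0\geq2$ so large that $h=r_0/k_0$ satisfies $h\leq1/2$ and $h<r_0-g(r_0)$. Put
$$l_k=\frac{k-1}{k_0-1}\,g(r_0)\quad(1\leq k\leq k_0),\qquad l_k=g(kh)\quad(k\geq k_0),$$
and $\delta_k=l_k-l_{k-1}$. For $k\geq2$ we have $0<\delta_k<h$ and $l_k<(k-1)h$. We shall arrange that $\Gamma_k$ has eigenvalues $l_k$ and $kh$. This gives (a), and also $|f_k|^2=\delta_k+h\leq1$.

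Start with $f_1=\sqrt h\,e_2$ and $n_1=e_1$. For $k\geq2$ abbreviate
$$x=l_{k-1},\qquad x'=l_k,\qquad z=(k-1)h,\qquad z'=kh,$$
so that $x<x'<z<z'$. Suppose $f$ has coordinates $(u_1,u_2)$ in an orthonormal basis in which $\Gamma_{k-1}=\operatorname{diag}(x,z)$. Comparing characteristic polynomials at $x$ and $z$, we see that $\Gamma_{k-1}+ff^\top$ has eigenvalues $x',z'$ exactly when
$$u_1^2=\frac{\delta_k(z'-x)}{z-x},\qquad u_2^2=\frac{h(z-x')}{z-x}.$$
In an eigenbasis of the new matrix the squared coordinates of $f$ are, by the same computation,
$$\frac{\delta_k(z-x')}{z'-x'}\qquad\text{and}\qquad\frac{h(z'-x)}{z'-x'}.$$
Let $\alpha_k$ and $\beta_k$ be the acute angles between the line of $f$ and the leading eigenvector before and after the step, and let $\beta_1=0$. Then
\begin{gather}
\tan^2\alpha_k=\frac{\delta_k}h\,\frac{z'-x}{z-x'}\geq\frac{\delta_k}h,\qquad
\tan^2\beta_k=\frac{\delta_k}h\,\frac{z-x'}{z'-x}\leq\frac{\delta_k}h\,\frac{k-1}k,\label{angles}\\
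\frac{\cos^2\beta_k}{\cos^2\alpha_k}=\Big(1+\frac{\delta_k}{z'-x'}\Big)\Big(1+\frac{\delta_k}{z-x'}\Big).\label{cosines}
\end{gather}

In the old eigenbasis consider the two admissible vectors
$$f^\pm=\sqrt{\delta_k+h}\,(\pm\sin\alpha_k,\cos\alpha_k)$$
and their unit normals $u^\pm=(\cos\alpha_k,\mp\sin\alpha_k)$. Write $n_{k-1}=b^+u^++b^-u^-$ and $b=|b^+|+|b^-|$. With probability $|b^\pm|/b$ set
$$f_k=f^\pm,\qquad n_k=b\operatorname{sign}(b^\pm)\,u^\pm.$$
This gives (b), and $|n_k|=b\geq|n_{k-1}|$. Since $n_{k-1}\perp f_{k-1}$, the coordinates of $n_{k-1}$ have absolute values $|n_{k-1}|\cos\beta_{k-1}$ and $|n_{k-1}|\sin\beta_{k-1}$. Hence
$$|n_k|=\max(|b^++b^-|,|b^+-b^-|)=|n_{k-1}|\max\Big(\frac{\cos\beta_{k-1}}{\cos\alpha_k},\frac{\sin\beta_{k-1}}{\sin\alpha_k}\Big),$$
which is nonrandom.

Let $k\geq k_0+2$. As $rg'(r)$ is nondecreasing, $\delta_k\geq\frac{k-2}{k-1}\delta_{k-1}$. By \eqref{angles}, $\beta_{k-1}\leq\alpha_k$, so the maximum is attained by the ratio of cosines. Now \eqref{cosines} gives
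$$\log\frac{|n_k|\cos\beta_k}{|n_{k-1}|\cos\beta_{k-1}}\leq\frac{\delta_k}{(k-1)h-g(kh)}\leq\int_{(k-1)h}^{kh}\frac{g'(s)\,ds}{s-g(s)}+\frac C{k^2}.$$
We sum these inequalities and use $g'(s)\leq g(s)/s$ and $\cos^2\beta_k\geq1/2$. The first $k_0+1$ rounds contribute a constant factor, and $\rho(kh)$ is comparable to $\rho(k)$. This proves the bound on $|n_k|$. For $k>k_0$ we have $\delta_k\leq l_{k-1}/(k-1)$, so by \eqref{angles}
$$n_k^\top\Gamma_kn_k\leq|n_k|^2(l_k+kh\tan^2\beta_k)\leq2l_k|n_k|^2.$$

If $d>2$, use this construction in the plane of $e_1,e_2$, and begin each round $k\geq2$ with the regressors $\sqrt{\delta_k}\,e_3,\dots,\sqrt{\delta_k}\,e_d$. They are orthogonal to $n_k$. They do not change the extreme eigenvalues, because $l_k<(k-1)h$.
\end{proof}

Let $\Prob_\theta$ be the model in $\mathcal C_0(g)$ with this design and with Gaussian errors independent of it. Let $\overline\Prob$, with expectation $\overline\E$, be the joint law obtained by drawing $\theta$ from $N(0,I)$. Denote by $\mathcal D_k$ the $\sigma$-algebra generated by $U$ and by the regressors and responses of the first $k$ rounds. Put
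$$S_k=-\theta+\sum_if_i(y_i-f_i^\top\theta),\qquad Z_k=n_k^\top S_k,$$
where the sum runs over the first $k$ rounds.

\begin{lemma}\label{score}
(a) Under $\overline\Prob$, given $\mathcal D_k$, the variable $Z_k$ is centered normal with variance $n_k^\top(I+\Gamma_k)n_k$. For $v\in\mathbb R^d$ and every real $\mathcal D_k$-measurable $T$,
$$\overline\E\big[(T-v^\top\theta)Z_k\mid\mathcal D_k\big]=v^\top n_k.$$

(b) $Z_1=-\theta_1$. For $k\geq2$ we have $Z_k=n_k^\top S_{k-1}$ and $\Delta Z_k=S_{k-1}^\top\Delta n_k$.

(c) Fix $\theta$. For $2\leq j\leq k$ let $\chi_{j-1}$ be a vector function of the observations in the first $j-1$ rounds such that $1+\chi_{j-1}^\top\Delta n_j>0$. Then $\prod_{j=2}^k(1+\chi_{j-1}^\top\Delta n_j)$ is the density, with respect to $\Prob_\theta$, of a model in $\mathcal C_0(g)$ with the same parameter $\theta$.
\end{lemma}

\begin{proof}
Given $\mathcal D_k$, the parameter is normal with covariance $(I+\Gamma_k)^{-1}$ and mean $\bar\theta=(I+\Gamma_k)^{-1}\sum f_iy_i$. Since $S_k=(I+\Gamma_k)(\bar\theta-\theta)$, assertion (a) follows.

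Assertion (b) holds because $n_k$ is orthogonal to the regressors of round $k$.

For (c), multiply the probabilities of the possible choices of regressors in round $j$ by the corresponding values of $1+\chi_{j-1}^\top\Delta n_j$. Their sum remains one, as $n$ is a martingale. This defines a new feedback rule with the same possible designs and the same conditional law of the errors.
\end{proof}

Thus $Z$ moves only when a regressor is chosen, and by (c) each of its increments can be turned into a change of the feedback rule. Both lower bounds rest on this.

\section{Bias at a fixed cost}

Fix $H\geq1$ and apply Lemma \ref{weights} to the sampled matrices $G_m$ with
$$\mu_0=4H,\qquad\mu_m=\max\big(4H,\ \Lambda(G_{m-1})+3\big).$$
Then $\mu_m\geq\Lambda(G_m)+1$, so for each $m$ the variable $\pi_m$ is bounded away from zero. The weight $W_m$ is bounded and $\mathcal G_{m-1}$-measurable. On $\{\lambda(G_m)\geq1\}$ define
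\begin{equation}\label{est}
\tilde\theta_m=\sum_{i\leq m}W_i^\top\Delta\Xi_i+D_m^\top G_m^{-1}\Xi_m,\qquad w_m=\frac{\pi_m^2\,\ell_m^3}{\lambda(G_m)}.
\end{equation}
Outside this event put $\tilde\theta_m=0$ and $w_m=\infty$. Both quantities are observable at $\sigma_m+$.

\begin{lemma}\label{approx}
There is a random vector $\theta^*$ with $\E\theta^*=\theta$ and $\mathbf{Cov}\,\theta^*\leq(4H)^{-1}\E\xi\,I$ such that
\begin{equation}\label{rem}
\E\big[|\theta^*-\tilde\theta_m|^2/w_m\big]\leq30d\,\E\xi\qquad\text{for all }m\geq1.
\end{equation}
In the class $\mathcal C(g)$ with $g$ regular, for $m\geq C$,
\begin{equation}\label{wbound}
w_m\leq C\,\frac{\rho^2(m)}{\rho^2(H)\,g(m)}\,\log^3\frac{2m}{g(m)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta^*=\theta+\sum_{i\geq1}W_i^\top\Delta L_i$. By \eqref{iso} and Lemma \ref{weights} with $m=0$, the series converges in $L^2$, and $\theta^*$ has the stated mean and covariance bound. Since $\sum_{i\leq m}W_i^\top\Delta G_i=I-D_m^\top$, on $\{\lambda(G_m)\geq1\}$ we have
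$$\theta^*-\tilde\theta_m=\sum_{i>m}W_i^\top\Delta L_i-D_m^\top G_m^{-1}L_m.$$
Multiply this by the bounded $\mathcal G_m$-measurable variable $w_m^{-1/2}$. Because $w_m\geq\pi_m^2/\mu_m$, the first term then has second moment at most $d\,\E\xi$, by \eqref{iso} and Lemma \ref{weights}. The second has second moment at most $14d\,\E\xi$, by Lemma \ref{ls} and $\|D_m\|\leq\pi_m$. This proves \eqref{rem}.

To prove \eqref{wbound}, write
$$-\log\pi_m=\sum_{i\leq m}\int_{\mu_{i-1}}^{\mu_i}\Big(\frac1{s-\lambda(G_{i-1})}-\frac1s\Big)ds.$$
The integrands are nonnegative. If $\mu_{i-1}<s\leq\mu_i$, then $\Lambda(G_{i-1})=\mu_i-3\geq s-3$. For $s\geq r_0+3$ this gives $\lambda(G_{i-1})\geq g(s)-3$, and so the integrand is at least
$$\frac{g(s)}{s(s-g(s))}-\frac3{(s-g(s))^2}.$$
The last term is integrable, hence $\pi_m\leq C\rho(\mu_m)/\rho(4H)$. Finally, $\mu_m\geq\Lambda(G_m)\geq m/d$, and $\lambda(G_m)\geq g(m/d)\geq g(m)/d\geq1$ for $m\geq C$.
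\end{proof}

\begin{theorem}\label{bias}
Let $\kappa>1$, $g(r)=r/\kappa$, and
$$B(m,H)=m^{-1/2}(H/m)^{1/(\kappa-1)}.$$

(i) For $H\geq1$ and $m\geq CH$, in every model of $\mathcal C(g)$,
$$\E(\tilde\theta_m-\theta)(\tilde\theta_m-\theta)^\top\leq H^{-1}\E\xi\,I,\qquad|\E\tilde\theta_m-\theta|\leq C\sqrt{\E\xi}\,B(m,H).$$

(ii) Let $m\geq H\geq8$. Let $T$ be any estimate based on $U$ and the observations up to $\sigma_m+$, such that $\E(T-\theta)(T-\theta)^\top\leq H^{-1}I$ in every model of $\mathcal C_0(g)$. Then
$$\sup_{\mathcal C_0(g)}|\E T-\theta|\geq\frac{c\,B(m,H)}{\sqrt{\log(2m/H)}}.$$
\end{theorem}

\begin{proof}
Here $\rho(r)=(r_0/r)^{1/(\kappa-1)}$ for $r\geq r_0$. By Lemma \ref{approx},
$$\E|\theta^*-\tilde\theta_m|^2\leq CB^2(m,H)\,\E\xi.$$
The right-hand side is at most $(4H)^{-1}\E\xi$ when $m/H$ is large enough. Together with the properties of $\theta^*$ this proves (i).

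To prove (ii), denote the supremum by $b$, and put $k=\lceil m/h\rceil$ and $k_1=\lfloor H/8\rfloor$. Condition the design of Lemma \ref{design} on one possible outcome of its first $k_1$ rounds. Rescale the martingale $n$ so that the nonrandom vector $v=n_{k_1}$ has length one. The assertions of Lemma \ref{score} about round $k_1$ and later rounds remain valid, and
$$|n_j|\leq\nu:=C(m/H)^{1/(\kappa-1)}\qquad(k_1\leq j\leq k).$$
Let $R=v^\top(T-\theta)$, so that $\overline\E R^2\leq1/H$. The estimate $T$ is $\mathcal D_k$-measurable, whence $\overline\E RZ_k=v^\top\overline\E n_k=1$. Also $\overline\E Z_{k_1}^2\leq1+k_1h\leq H/4$. Therefore
\begin{equation}\label{half}
\overline\E R(Z_k-Z_{k_1})\geq1/2.
\end{equation}

For $x\geq1$ let $\eta$ be the first $j\in[k_1,k]$ with $|S_j|>x\sqrt k$, and let $\eta=k$ if there is none. Put $Q_j=Z_{j\wedge\eta}-Z_{k_1}$ for $j\geq k_1$. Since $Z_j=n_j^\top S_{j-1}$, we have $|Q_j|\leq2\nu x\sqrt k$. By Lemma \ref{score}(b), for fixed $\theta$ the successive ratios of the positive sequence $1+Q_j/(4\nu x\sqrt k)$ have the form required in Lemma \ref{score}(c). So its last term is the density of a model in $\mathcal C_0(g)$. The mean of $R$ is at most $b$ in absolute value both in that model and under $\Prob_\theta$. Hence
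$$|\overline\E RQ_k|\leq8b\,\nu x\sqrt k.$$

Let $S^*=\max_{j\leq k}|S_j|$. Given the design, every coordinate of $S$ has independent centered Gaussian increments and final variance at most $1+kh\leq2k$. Thus $\overline\Prob(S^*>x\sqrt k)\leq2d\,e^{-x^2/(4d)}$. Since $|Z_k-Z_\eta|\leq2\nu S^*\mathbf 1_{\{S^*>x\sqrt k\}}$, H\"older's inequality and \eqref{half} give
$$\frac12\leq8b\,\nu x\sqrt k+C\nu\sqrt{k/H}\,e^{-x^2/(16d)}.$$
Take for $x$ a sufficiently large constant multiple of $\sqrt{\log(2m/H)}$. Then the last term is at most $1/4$, and (ii) follows.
\end{proof}

\section{Unbiased sequential estimators}

We now remove the bias of \eqref{est} by continuing the observation with a probability that depends on the regressors seen so far. For $H\geq1$ and $j\geq1$ put
$$m_j=2^j\lceil H\rceil,\qquad P_j=160\,d\,H\,j\log^2(j+1)\,w_{m_j}.$$
Let $j_0=0$ and $p_0=1$. For $i\geq1$ define recursively
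$$j_i=\min\{j>j_{i-1}:P_j<p_{i-1}\},\qquad p_i=P_{j_i},\qquad\vartheta_i=\tilde\theta_{m_{j_i}}.$$
With $K=\min\{i\geq1:p_i<U\}$, the procedure is
\begin{equation}\label{seq}
\tau_H=\sigma_{m_{j_K}},\qquad\hat\theta_H=\vartheta_1+\sum_{1\leq i<K}\frac{\vartheta_{i+1}-\vartheta_i}{p_i}.
\end{equation}
It stops at the first level $j$ with $P_j<U$, and it depends on nothing but $d$, $H$, $U$ and the observations. Denote its cost by $J_H$.

\begin{theorem}\label{upper}
Suppose that \eqref{noise} and \eqref{jumps} hold and that
\begin{equation}\label{growth}
\lambda(F_t)/\log^5\Lambda(F_t)\to\infty\quad\text{a.s.}
\end{equation}
Then for all $H\geq1$
$$\Prob\{\tau_H<\infty\}=1,\qquad\E\hat\theta_H=\theta,\qquad\mathbf{Cov}\,\hat\theta_H\leq H^{-1}\E\xi\,I.$$
If $g$ is regular, then every model of $\mathcal C(g)$ satisfies \eqref{growth}, and for $r\geq CH$
\begin{equation}\label{tail}
\Prob\{J_H>r\}\leq C\,\frac{H\rho^2(r)}{g(r)\rho^2(H)}\,\log^3\frac{2r}{g(r)}\,\log\frac rH\,\Big(\log\log\frac rH\Big)^2.
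\end{equation}
\end{theorem}

\begin{proof}
Since $0<\pi_m\leq1$, condition \eqref{growth} gives $0<P_j\to0$ a.s. Hence all $j_i$ are finite, $p_i\downarrow0$, and $K<\infty$.

Put $\epsilon_i=\theta^*-\vartheta_i$ and $\zeta_i=p_i^{-1}\mathbf 1_{\{U\leq p_i\}}$, so that $\zeta_0=1$. Summation by parts in \eqref{seq} yields
\begin{equation}\label{parts}
\hat\theta_H=\theta^*+\sum_{i\geq1}(\zeta_i-\zeta_{i-1})\epsilon_i,
\end{equation}
where only finitely many terms are nonzero. Condition on the whole model, leaving only $U$ random. Then $(\zeta_i)$ is a martingale whose $i$-th increment has variance $p_i^{-1}-p_{i-1}^{-1}\leq p_i^{-1}$. By \eqref{rem},
$$\E\sum_i\frac{|\epsilon_i|^2}{p_i}\leq\sum_j\E\frac{|\theta^*-\tilde\theta_{m_j}|^2}{P_j}\leq\frac{3\,\E\xi}{16H}\sum_{j\geq1}\frac1{j\log^2(j+1)}\leq\frac{3\,\E\xi}{4H}.$$
So the series in \eqref{parts} converges in $L^2$, has conditional mean zero, and has second moment at most $3\E\xi/(4H)$. In particular it is uncorrelated with $\theta^*$. Lemma \ref{approx} now gives the mean and the covariance bound.

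If $J_H>m_j+1$, the procedure did not stop at level $j$, so $U\leq P_j$. Thus $\Prob\{J_H>m_j+1\}\leq\E P_j$. We obtain \eqref{tail} from \eqref{wbound} by taking the largest $j$ with $m_j+1\leq r$.
\end{proof}

The next theorem is the converse. It needs unbiasedness for only one coordinate, and it allows any bound on the variance, however large.

\begin{theorem}\label{lower}
Let $g$ be regular and $p>0$. Suppose that a procedure with a real estimate $T$ and cost $J$ is unbiased for $\theta_1$ in every model of $\mathcal C_0(g)$, and that
$$\sup_{\mathcal C_0(g)}\mathbf{Var}\,T<\infty,\qquad\sup_{\mathcal C_0(g)}\E J^p<\infty.$$
Then
\begin{equation}\label{test}
\int_{r_0}^\infty\frac{r^{p/2}\rho(r)}{\sqrt{g(r)}}\,\frac{dr}r<\infty.
\end{equation}
\end{theorem}

\begin{proof}
We work under $\overline\Prob$. Let $R=T-\theta_1$, and let $\eta$ be the round in which the procedure stops. Since $J\geq h(\eta-1)$, we have $\overline\E\eta^p<\infty$. Also $\overline\E R^2<\infty$.

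We first show that
\begin{equation}\label{orth}
\overline\E RZ_k=0\qquad\text{for all }k.
\end{equation}
Unbiasedness under $\Prob_\theta$ gives $\overline\E RZ_1=-\overline\E R\theta_1=0$. Now fix $\theta$, $j\geq2$ and $x>0$. Apply Lemma \ref{score}(c) with
$$\chi_{j-1}=\delta S_{j-1}\mathbf 1_{\{|S_{j-1}|\leq x\}}$$
and all other $\chi$'s equal to zero. This is allowed for small $\delta>0$, because $\Delta n_j$ is bounded. The variable $R$ has mean zero both in the new model and under $\Prob_\theta$. Hence $\E_\theta[R\,\Delta Z_j;\,|S_{j-1}|\leq x]=0$. Letting $x\to\infty$, integrating over $\theta$ and summing over $j$, we get \eqref{orth}.

The event $\{\eta\leq k\}$ and the variable $T\mathbf 1_{\{\eta\leq k\}}$ are $\mathcal D_k$-measurable. By Lemma \ref{score}(a) and $\overline\E n_k=e_1$,
$$\overline\E[RZ_k;\eta\leq k]=\overline\E[e_1^\top n_k;\eta\leq k]\geq1-|n_k|\,\overline\Prob\{\eta>k\}.$$
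Together with \eqref{orth} this gives
\begin{equation}\label{key}
1\leq|n_k|\,\overline\Prob\{\eta>k\}+\overline\E\big[|RZ_k|;\eta>k\big].
\end{equation}

Take $k=2^i$ with $kh>r_0$. All sums below are over such $i$. By Lemmas \ref{design}(c) and \ref{score}(a),
$$|n_k|\leq C/\rho(k),\qquad|Z_k|\leq C\sqrt{g(k)}\,|\gamma_i|/\rho(k),$$
where $\gamma_i$ is standard normal and independent of $\mathcal D_k$. Multiply \eqref{key} by $k^{p/2}\rho(k)/\sqrt{g(k)}$ and sum. We obtain
$$\sum_i\frac{2^{ip/2}\rho(2^i)}{\sqrt{g(2^i)}}\leq C\,\overline\E\eta^{p/2}+C\,\overline\E|R|Y,\qquad Y=\sum_i2^{ip/2}|\gamma_i|\mathbf 1_{\{\eta>2^i\}}.$$
Put $Y_*=\sum_i2^{ip}\gamma_i^4\mathbf 1_{\{\eta>2^i\}}$. By H\"older's inequality for sums,
$$Y\leq Y_*^{1/4}\Big(\sum_{2^i<\eta}2^{ip/3}\Big)^{3/4}\leq CY_*^{1/4}\eta^{p/4}.$$
Since $\{\eta>2^i\}\in\mathcal D_{2^i}$, we have $\overline\E Y_*=3\sum_i2^{ip}\overline\Prob\{\eta>2^i\}\leq C\,\overline\E\eta^p$. Consequently
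$$\overline\E|R|Y\leq C(\overline\E R^2)^{1/2}(\overline\E\eta^p)^{1/2}<\infty.$$
Thus the dyadic series converges, which is equivalent to \eqref{test}.
\end{proof}

Let us say that the order $p>0$ is \emph{attainable} in a class of models if for every $H\geq1$ there is a procedure such that
$$\E\hat\theta=\theta,\qquad\mathbf{Cov}\,\hat\theta\leq H^{-1}\E\xi\,I$$
in every model of the class, and $\E J^p$ is bounded over the class.

\begin{theorem}\label{main}
For every $d\geq2$ the following statements hold both in $\mathcal C(g)$ and in $\mathcal C_0(g)$.

(i) Let $g(r)=r/\kappa$ with $\kappa>1$. The order $p$ is attainable if and only if
$$p<\frac{\kappa+1}{\kappa-1}.$$
For these $p$ we have $\E J_H^p\leq CH^p$ for all $H\geq1$.

(ii) Let $g(r)=r/(A\log r)$ with $A>0$ and $\log r_0>\max(1,1/A)$. The order $p=1$ is attainable if and only if $A<2/3$.

(iii) Let $g(r)=r^\alpha$ with $0<\alpha<1$ and $r_0>1$. The order $p$ is attainable if and only if $p<\alpha$.

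In all these cases the attainable orders are attained by the procedure \eqref{seq}, which depends neither on $g$ nor on $p$.
\end{theorem}

\begin{proof}
The three functions are regular. Theorem \ref{upper} applies to the larger class and Theorem \ref{lower} to the smaller one, so it is enough to evaluate \eqref{tail} and \eqref{test}.

(i) Put $p_*=(\kappa+1)/(\kappa-1)$. Then $\rho^2(r)/g(r)$ is a constant multiple of $r^{-p_*}$. By \eqref{tail}, $\Prob\{J_H>xH\}\leq Cx^{-p_*}\log^2x$ for $x\geq C$. This gives $\E J_H^p\leq CH^p$ for $p<p_*$. The integrand in \eqref{test} is a multiple of $r^{(p-p_*)/2-1}$, so the integral diverges for $p\geq p_*$.

(ii) Here $\rho(r)$ is a constant multiple of $(A\log r-1)^{-1/A}$. For fixed $H$ the bound \eqref{tail} is of order
$$r^{-1}(\log r)^{2-2/A}(\log\log r)^5,$$
which is integrable if $A<2/3$. For $p=1$ the integrand in \eqref{test} is of order $r^{-1}(\log r)^{1/2-1/A}$, which is not integrable if $A\geq2/3$.

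(iii) Here $\rho$ is bounded away from zero. For fixed $H$ the bound \eqref{tail} is $O(r^{-\alpha}\log^5r)$, while \eqref{test} fails for $p\geq\alpha$.
\end{proof}

\section{Further results and examples}

The scalar procedure of \cite{amp} is not randomized. For several parameters and an unknown law of the errors, the variable $U$ cannot be dispensed with, whatever the cost and the variance.

\begin{theorem}
Let $d\geq2$ and let $g$ be regular. No procedure that does not use $U$ is unbiased for $\theta_1$ in all discrete-time models of $\mathcal C(g)$ with bounded errors.
\end{theorem}

\begin{proof}
Suppose that such a procedure exists, with estimate $T$. A \emph{history} is a finite sequence $\omega=(f_1,y_1,\dots,f_i,y_i)$ whose regressors begin a possible realization of the design in Lemma \ref{design}. For every $\theta$, each history has positive probability in some model of the stated kind. Indeed, we may use centered errors with at most two values along $\omega$, and zero errors after leaving it.

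Let $\phi_\omega(\theta)$ be the value of $T$ when $\omega$ is continued along a possible design with parameter $\theta$ and zero errors. Two models that differ only after $\omega$ has occurred give $T$ the same mean. So they also give it the same conditional mean given $\omega$. It follows that $\phi_\omega(\theta)$ does not depend on the design used in the continuation. It also follows that
$$\phi_\omega(\theta)=\E\,\phi_{(\omega,f,f^\top\theta+\varepsilon)}(\theta)$$
for every possible next regressor $f$ and every centered $\varepsilon$ with at most two values. A function with mean zero under all such laws is linear. Therefore
\begin{equation}\label{affine}
\phi_{(\omega,f,y)}(\theta)=\phi_\omega(\theta)+\psi_{\omega,f}(\theta)\,(y-f^\top\theta)
\end{equation}
for some function $\psi_{\omega,f}$. For the empty history, $\phi(\theta)=\theta_1$. If the procedure has stopped by the end of $\omega$, then $\phi_\omega$ is constant.

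We claim that every $\phi_\omega$ is a polynomial. If the left-hand side of \eqref{affine} is a polynomial in $\theta$ for two values of $y$, then so are $\psi_{\omega,f}$ and $\phi_\omega$. Hence, if $\phi_\omega$ is not a polynomial, $\phi_{(\omega,f,y)}$ is a polynomial for at most one $y$. Take $\theta=0$. At each step after $\omega$ use symmetric errors $\pm1$ or $\pm2$, whichever avoids the exceptional value. In this model the procedure never stops once $\omega$ occurs, which is a contradiction. The claim follows, and by \eqref{affine} all $\psi_{\omega,f}$ are polynomials too.

Now let $\theta=0$ and let all errors be zero. Denote by $z_k$ the gradient of $\phi_\omega$ at the origin, where $\omega$ is the history after round $k$, so that $z_0=e_1$. By \eqref{affine} with $y=0$, the vector $z_k-z_{k-1}$ is a linear combination of the regressors of round $k$. Thus $n_k^\top z_k=n_k^\top z_{k-1}$, and in particular $n_1^\top z_1=1$. Since $n$ is a martingale, at least one outcome of round $k\geq2$ gives $n_k^\top z_{k-1}\geq n_{k-1}^\top z_{k-1}$. Choosing such an outcome in each round, we get a nonrandom design with $z_k\neq0$ for all $k$. On this design the procedure never stops, again a contradiction.
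\end{proof}

\begin{example}\textbf{Mean reversion with unknown level and speed.}
Let
$$X_t=\int_0^t(\theta_1-\theta_2X_s)\,ds+\sigma B_t,\qquad\theta_2>0,$$
where $B$ is a Wiener process and $\sigma>0$. Here $f_s=(1,-X_s)^\top$, the matrix $F$ is continuous, and $\xi=\sigma^2$. By ergodicity, $F_t/t$ tends a.s. to a positive definite matrix, so \eqref{growth} holds. By Theorem \ref{upper}, the estimate \eqref{seq} is unbiased for $(\theta_1,\theta_2)$ and has covariance at most $\sigma^2H^{-1}I$. In the corresponding example of \cite{amp} the level is known. The bound \eqref{tail} is not asserted here, because the condition number is controlled only after a random time.
\end{example}

\begin{example}\textbf{Controlled experiment.}
Let $y_i=f_i^\top\theta+\varepsilon_i$, where the $\varepsilon_i$ are martingale differences with conditional variances at most $\xi$, and $\E\xi<\infty$. A controller chooses vectors $|f_i|\leq1$ from the past by an unknown rule. The observations are divided into consecutive blocks of length $q$. Assume that $d$ of the regressors in each block form an orthonormal basis, which may itself depend on the data.

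Then $\lambda(F_i)\geq i/q-1$ and $\Lambda(F_i)\leq i$. So the model belongs to $\mathcal C(r/\kappa)$ for every $\kappa>q$, with a suitable $r_0$. The number of observations taken by \eqref{seq} is at most $q(J_H+1)$. By Theorem \ref{main}(i), the estimate is unbiased, has covariance at most $H^{-1}\E\xi\,I$, and satisfies
$$\E\tau_H^p=O(H^p)\qquad\text{for every }p<\frac{q+1}{q-1},$$
uniformly over all such controllers. In particular, the mean number of observations is $O(H)$.
\end{example}

\end{document}
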